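\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\child}{\mathsf{child}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\Test}{\mathsf{Test}}
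\newcommand{\Adv}{\mathsf{Adv}}

\title{Near-Optimality of the Weak Equivalence Theorem for Efficient Turnstile Algorithms, Assuming Subexponential One-Way Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy is lost when a linear sketch for a norm is converted into an adversarially robust turnstile algorithm. The weak equivalence theorem of Gribelyuk, Lin, Woodruff, Yu, and Zhou turns an $s$-bit sketch with approximation $D$ into a robust algorithm with approximation $O(sD)$, using $\poly(s,\log n)$ space and polynomial-size advice. We show that this loss is nearly optimal for \emph{efficient} algorithms, meaning those with quasi-polynomial time and advice, assuming subexponentially secure one-way permutations.

Under this assumption, for every $\eta>0$ we construct norms on $\R^n$ that have polynomial-time, constant-factor linear sketches of $s=\polylog(n)$ bits, and for which: (1) an efficient robust $s^{1-\eta}$-approximation needs $n^{\Omega(1/\log\log n)}$ space, and (2) an efficient robust $\alpha$-approximation needs $n^{\Omega(1/\log\alpha)}$ space for each constant $\alpha\ge2$. The second bound matches the known trade-off for functions with a triangle inequality, up to the constant in the exponent. Both bounds apply to non-linear algorithms that draw fresh randomness throughout the stream. We also prove, without any assumption, that the embedding theorem of Andoni, Krauthgamer, and Razenshteyn behind the weak equivalence is tight up to a $\polylog(s)$ factor for constant $D$.
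\end{abstract}

\section{Introduction}
A turnstile streaming algorithm receives increments and decrements to a vector $\bx\in\mathbb{Z}^n$, and must estimate a function of $\bx$ with far fewer than $n$ bits of memory. The standard tool is a linear sketch, which stores the image of $\bx$ under a random matrix with few rows. The analysis of a sketch treats the stream as independent of the matrix. This independence is lost once the party generating the updates can see the estimates.

\paragraph{Adversarially robust streaming.}
The model of Ben-Eliezer, Jayaram, Woodruff, and Yogev asks for correctness in the presence of such feedback. We use the following version for norms.

\begin{definition}[\cite{BJWY22}]
A streaming algorithm is a \emph{robust $\alpha$-approximation} for a norm $\|\cdot\|$ if the following holds against every adversary that picks each update after seeing all earlier outputs. With probability at least $2/3$, every output $Z$ satisfies $\|\bx\|\le Z\le\alpha\|\bx\|$, where $\bx$ is the current vector.
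\end{definition}

\paragraph{Robust norm estimation.}
A fixed linear sketch of small dimension can be broken by adaptive updates, even for the $L_2$ norm~\cite{HW13,GLW25,CS26}. Gribelyuk, Lin, Woodruff, Yu, and Zhou~\cite{GLW26a} avoided these attacks by starting new sketches during the stream. They obtained a robust $(1+\varepsilon)$-approximation to $F_2$ in $\poly(1/\varepsilon,\log n)$ space. This was extended to all $F_p$ with $p\le2$ in~\cite{GLW26b}, and the space for $F_2$ has since been reduced to $\varepsilon^{-2}\polylog(n)$~\cite{GLL26}.

For a general norm with an $s$-bit sketch, these works give two guarantees.
\begin{enumerate}
\item If the sketch has constant approximation, then for each constant $C>1$ there is a robust $2^{O(C)}$-approximation in space $\tilde O(n^{1/C})\cdot s$~\cite[Theorem 1.5]{GLW26a}. A differentially private version appears in~\cite{CGMS26}.
\item If the sketch has approximation $D$, then there is a robust $O(sD)$-approximation in space $\poly(s,\log n)$. This is the forward direction of the \emph{weak equivalence theorem} of~\cite{GLW26b}. The algorithm receives $\poly(n)$ bits of advice describing an embedding of the norm into $L_p$, whose existence was proved by Andoni, Krauthgamer, and Razenshteyn~\cite{AKR18}.
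\end{enumerate}
The first guarantee pays in space and the second pays in accuracy, while for $F_p$ with $p\le2$ neither payment is needed. We ask whether the two losses can be avoided in general.

\subsection{Our Contributions}
We show that, under a standard cryptographic assumption, efficient algorithms can avoid neither loss. Fix an arbitrary constant $\beta\ge2$. We call a streaming algorithm \emph{efficient} if each of its steps is computed by a circuit of size at most $2^{\log^\beta n}$. This includes every polynomial-time algorithm with polynomial-size advice.

Both algorithms above are efficient when $\beta$ is large enough. The first only adds sketches and calls their decoder (see the description in~\cite{CGMS26}), so it is efficient whenever the sketch runs in polynomial time. The second multiplies each update by the advice matrix and passes the result to a polylogarithmic-space estimator.

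\begin{assumption}[Subexponential one-way permutations]\label{as:owp}
There are a constant $\gamma_0>0$ and polynomial-time permutations of $\{0,1\}^\lambda$ that, for all large $\lambda$, no circuit of size $2^{\lambda^{\gamma_0}}$ inverts on more than a $2^{-\lambda^{\gamma_0}}$ fraction of inputs.
\end{assumption}

\paragraph{A lower bound for efficient robust algorithms.}
Our main result gives a single norm that is hard at every approximation factor up to nearly its sketch size.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{as:owp}, there is a constant $c>0$ such that for all large $n$ and all $2\le K\le2^{c\sqrt{\log n}}$, there is a norm $\|\cdot\|_\calX$ on $\R^n$ with the following properties.
\begin{enumerate}
\item For every $D\in[1,K]$, it has a polynomial-time $O(D)$-approximate linear sketch of $\frac KD\cdot\polylog(n)$ bits.
\item For every $\alpha\in[2,K]$, every efficient robust $\alpha$-approximation uses at least $n^{c/\log\alpha}$ bits of space. This holds on streams of at most $n$ unit updates in which no coordinate becomes negative.
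\end{enumerate}
The degree of the $\polylog(n)$ factor depends only on $\beta$ and on the permutations.
\end{theorem}

Each sketch in the first part has $sD=K\polylog(n)$. The weak equivalence therefore gives approximation $K\polylog(n)$ in space $\poly(K,\log n)$. When $K=2^{o(\sqrt{\log n})}$, the second part rules out an efficient $K$-approximation in any such space. In particular, we have the following.

\begin{corollary}[Near-optimality of the weak equivalence]\label{cor:main}
Under Assumption~\ref{as:owp}, for every $\eta\in(0,1)$ there is a family of norms on $\R^n$ with polynomial-time $O(1)$-approximate linear sketches of $s=\polylog(n)$ bits such that:
\begin{enumerate}
\item Every efficient robust $s^{1-\eta}$-approximation uses $n^{\Omega(1/\log\log n)}$ bits.
\item For every constant $\alpha\ge2$, every efficient robust $\alpha$-approximation uses $n^{\Omega(1/\log\alpha)}$ bits.
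\end{enumerate}
\end{corollary}

Together with~\cite{GLW26a}, the second item shows that the efficient robust space complexity of these norms is $n^{\Theta(1/\log\alpha)}$ for all large constants $\alpha$. These lower bounds make no claim about algorithms with unlimited time or advice.

\paragraph{Comparison with earlier separations.}
The attacks of~\cite{HW13,GLW25,CS26} apply only to linear sketches. Kaplan, Mansour, Nissim, and Stemmer~\cite{KMNS21} proved an unconditional exponential separation between oblivious and robust streaming, for a streaming form of adaptive data analysis. Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ23} proved space lower bounds for efficient adaptive data analysis from one-way functions. Both build on the attacks of~\cite{HU14,SU15}, and they are the closest predecessors of our proof. Their target functions are not norms, so they place no limit on the two guarantees above. We know of no earlier superpolynomial separation for a norm that covers non-linear algorithms.

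\paragraph{Embeddings into $L_p$.}
The factor $sD$ comes from the following theorem of~\cite{AKR18}: for fixed $p\in(2/3,1)$, a norm with an $s$-bit, $D$-approximate sketch embeds linearly into $L_p$ with distortion $O(sD)$. A simpler instance of our construction shows that the dependence on $s$ is nearly optimal. This result is unconditional.

\begin{theorem}[Distortion of sketchable norms]\label{thm:embed}
For every large integer $R$, there is a finite-dimensional normed space with an $O(1)$-approximate linear sketch of $R\cdot\polylog(R)$ bits, for which every linear embedding into $L_p$, $0<p\le2$, has distortion at least $2^{-1/p}R/8$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Why one level of encryption is not enough.}
In the attacks of~\cite{HU14,SU15,KMNS21,DSWZ23}, each of $N$ users has a key, and a query asks for the average of $N$ encrypted bits. A small algorithm retains few keys. The adversary identifies the retained users from the answers and stops using them.

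For a norm, the triangle inequality gets in the way. Two vectors of norm at most $1$ are within distance $2$ of each other, and a sketch started after the keys have passed can measure that distance. Thus one small vector helps the algorithm recognize the next. Our construction hides only a factor of two at a time, and repeats this on about $\log\alpha$ nested time scales.

\paragraph{A norm that halves at each level.}
Each user holds a path in a tree of keys, and the norm is a sum over users. Every node has one marked child, whose name is a pseudorandom function of the key of that child's \emph{grandparent}. Each leaf defines a linear functional, with coefficients $1,-\frac12,\pm\frac14,\pm\frac18,\ldots$ on the leaf and its ancestors. The signs are chosen so that every functional telescopes to at most $2^{-h}$ on a marked path of height $h$. A path that ends in an unmarked leaf has value at least $\frac12$.

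The sign at a node depends only on marks that the key of that node reveals. Hence the maximum over all functionals can be evaluated without inverting anything.

\paragraph{Nested tracing.}
At each height, the adversary runs a random number of tracing rounds, and each round contains a complete attack one level lower. We use the hybrid method known as linear tracing (see~\cite{BSW06}). If the answers depend on whether the last child is marked, then some user's score grows until that user is removed. Scores are bounded, so at a random round the dependence is small. Summing over the heights shows that the algorithm treats marked paths as it treats random ones.

We must also show that few users are removed, although the algorithm may store any function of all their keys. For this, the adversary abandons a small random set of users right after showing the keys. By the chain rule, the key of a typical remaining user is then almost independent of the memory, even given all other remaining keys. Conditioning on a random subset is a familiar way to remove correlations (e.g.,~\cite{RT12}). Here it takes the place of the leakage-resilient encryption in~\cite{DSWZ23}.

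\paragraph{Reducing the dimension.}
With one coordinate per node, $\poly(n)$ time would suffice to search all keys. We therefore represent a node by the indicator vector of a Parvaresh--Vardy codeword~\cite{PV05,GUV09}, and use list recovery to find the relevant nodes. Estimating the mean of a vector along a codeword to accuracy $1/K$ by plain sampling would take $K^2$ samples, and would only show a loss of $\sqrt s$. To reach $s$, we add a term to the norm that charges a vector for varying along a codeword. This term is negligible on the vectors in the attack, and it pays for the error of a median estimate.

\section{Preliminaries}

\subsection{Notation and Model}
Logarithms are in base two, $[N]=\{1,\ldots,N\}$, and $\one_W$ is the indicator vector of a set $W$. We write $\circ$ for concatenation of strings and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

An efficient algorithm with space $S$ has one circuit for each time step. The circuit maps an $S$-bit state, an update, and random bits to a new state and an output. The random bits may be fresh, or may come from a read-only string shared by all steps. Only the state counts as space, and advice is built into the circuits.

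A $D$-approximate linear sketch is a random integer matrix $\mathbf\Pi$, with entries of magnitude at most $\poly(n)$, together with a decoder. For each integer vector $\bx$ with polynomially bounded entries, the decoder maps $\mathbf\Pi\bx$ to a number in $[\|\bx\|,D\|\bx\|]$ with probability at least $2/3$. The size of the sketch is the bit length of $\mathbf\Pi\bx$, and its randomness is public. It is polynomial-time if sampling and decoding take $\poly(n)$ time.

All our norms satisfy $\|\bx\|_1/\poly(n)\le\|\bx\|\le\|\bx\|_1$, so they meet the conditioning assumption of~\cite{GLW26b}. For such norms, a sketch as above also solves the gap problem of~\cite{AKR18} for two real vectors, with a constant-factor loss. Indeed, a constant-size $L_1$ threshold sketch~\cite{Ind06} handles pairs at $L_1$ distance above $\poly(n)$. For the other pairs, each party scales its vector by $\poly(n)$, rounds it, and stores its sketch modulo a large enough $\poly(n)$. These residues determine the sketch of the difference.

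\subsection{Preliminaries for Sketching}
\begin{theorem}\label{thm:tools}
For integer vectors $\by$ of dimension at most $n$ with polynomially bounded entries, there are polynomial-time linear sketches that return the following.
\begin{enumerate}
\item \cite{AMS99,Ind06} With $\polylog(n)$ rows and failure probability $n^{-3}$: a number in $[\|\by\|_p,2\|\by\|_p]$, for $p\in\{1,2\}$.
\item \cite{CCF04,CM05} With $R\polylog(n)$ rows and failure probability $n^{-3}$: an integer vector $\widehat\by$ with at most $R$ nonzero entries and $\|\widehat\by-\by\|_\infty\le3\|\by\|_1/R$.
\item \cite{MW10,JST11} With $\polylog(n)$ rows, for $\by\ne\zero$: a random index that, up to total variation distance $n^{-3}$, equals each $z$ with probability within a factor $2$ of $|y_z|/\|\by\|_1$.
\end{enumerate}
\end{theorem}

The second item follows from the usual guarantee of error $\|\by\|_1/R$ by keeping the $R$ estimates of largest magnitude. Among a discarded coordinate and the $R$ kept ones, some true value has magnitude at most $\|\by\|_1/R$. The discarded estimate is therefore at most $2\|\by\|_1/R$ in magnitude.

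We also need to sketch a sum of norms. The next lemma is a variant of results in~\cite{ADIW09,AKO11}, and we include its proof.

\begin{lemma}\label{lem:sum}
For $N\ge2$, there is an efficiently samplable integer matrix $(G_{ji})$ with $b=O(\log N)$ rows, $N$ columns, and entries at most $2N$, with the following property. For any $\bx_1,\ldots,\bx_N$ in any normed space, with probability at least $0.9$,
\[\frac1{32}\sum_i\|\bx_i\|\le\max_{j\in[b]}\Big\|\sum_iG_{ji}\bx_i\Big\|\le21\sum_i\|\bx_i\|.\]
\end{lemma}
\begin{proof}
Let $J=\lceil\log N\rceil$. Independently for each $i$, draw $\omega_i\in\{1,2,4,\ldots,2^J\}$ with $\Pr[\omega_i\ge2^j]=2^{-j}$ for $j\le J$, and place it in a uniformly random row of column $i$. All other entries are zero.

Normalize so that $a_i=\|\bx_i\|$ sum to $1$, and let $z_i=\omega_ia_i$. Then $\Pr[z_i>u]\le a_i/u$ for all $u>0$, so $\max_iz_i\le20$ except with probability $1/20$. The indices with $a_i\ge1/(2N)$ carry at least half the mass, and each has $\Pr[z_i\ge1/16]\ge\min(1,8a_i)$. Hence $\max_iz_i\ge1/16$ except with probability $e^{-4}$.

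Call $i$ large if $z_i>u_0:=10^{-6}$. Two large indices share a row with probability at most $1/(u_0^2b)$. In each row, the sum of the other $z_i$ has mean at most $(J+1)/b$. Its variance is at most $2u_0/b$, since $\E[z_i^2\one_{z_i\le u_0}]\le2u_0a_i$. Take $b$ to be a large multiple of $J+1$. By Chebyshev's inequality and a union bound, except with probability $0.02$, all these sums are at most $1/32$ and no two large indices collide. The triangle inequality gives the claim.
\end{proof}

\subsection{Preliminaries from Cryptography}
\begin{theorem}[\cite{BM84,Yao82,GGM86,GL89}]\label{thm:prf}
Under Assumption~\ref{as:owp}, there are a constant $\gamma\in(0,1)$ and polynomial-time maps
\[\Pub:\{0,1\}^\lambda\to\{0,1\}^\lambda,\qquad\Phi:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}^{2\lambda}\]
with the following properties for all large even $\lambda$. The map $\Pub$ is injective. For uniform $k$, no oracle circuit of size $2^{\lambda^\gamma}$ that is given $\Pub(k)$ distinguishes $\Phi(k,\cdot)$ from an independent random function with advantage above $2^{-\lambda^\gamma}$.
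\end{theorem}

This is the textbook construction. Give the permutation a hard-core bit~\cite{GL89}, iterate it $\lambda$ times from $k$, and let $\Pub(k)$ be the last iterate. The $\lambda$ hard-core bits are pseudorandom given $\Pub(k)$~\cite{BM84,Yao82}, and they serve as the key of the pseudorandom function of~\cite{GGM86}. Each reduction loses only polynomially in security. We write $\Key(k,\nu)$ and $\Mark(k,\nu)$ for the two halves of $\Phi(k,\nu)$.

\section{Construction of the Norm}
In this section we define $\|\cdot\|_\calX$ and prove the first part of Theorem~\ref{thm:main}. We begin with a general way to represent a seminorm on $2^\ell$ coordinates inside a sketchable norm of much smaller dimension.

\subsection{Subroutines for Sketching Codewords}\label{sec:code}
Let $\ell$ be a large integer and $R\ge1$ an integer. We use parameters
\begin{equation}\label{eq:params}
t=\ell^2,\qquad L=2tR,\qquad q=2^d>L^3,\qquad d\le\ell.
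\end{equation}
In particular, $q\ge3200\,tL$ and $q>t^2L$.

Fix an irreducible $E\in\Fq[X]$ of degree $\ell$, which can be found in polynomial time~\cite{Sho90}. For $w\in\{0,1\}^\ell$, let $f_w\in\Fq[X]$ have coefficient vector $w$, and let $f_{w,i}=f_w^{2^i}\bmod E$. Set $U=\Fq^{d+1}$ and
\[\Gamma(w)=\{(a,f_{w,0}(a),\ldots,f_{w,d-1}(a)):a\in\Fq\},\qquad\be_w=\one_{\Gamma(w)}\in\R^U.\]
We call the points of $U$ with first coordinate $a$ the $a$-th \emph{slice}. Each $\Gamma(w)$ has one point in each slice, and two distinct sets $\Gamma(w),\Gamma(w')$ share fewer than $\ell$ points. The following is the list-recovery argument of~\cite{PV05,GUV09}.

\begin{lemma}\label{lem:list}
If $\Omega\subseteq U$ and $|\Omega|<q$, then at most $|\Omega|$ strings $w$ satisfy $|\Gamma(w)\cap\Omega|\ge t$. They can be listed in time $\poly(q)$.
\end{lemma}
\begin{proof}
For $0\le j<2^d$ with binary digits $j_i$, let $M_j=\prod_{i<d}Y_i^{j_i}$. By linear algebra, there is a nonzero $Q=\sum_{j=0}^{|\Omega|}Q_jM_j$ that vanishes on the last $d$ coordinates of every point of $\Omega$. Suppose $|\Gamma(w)\cap\Omega|\ge t$. Then $Q(f_{w,0},\ldots,f_{w,d-1})\in\Fq[X]$ has $t$ roots and degree less than $d\ell\le t$, so it is zero. Reducing modulo $E$ shows that $f_w$ is a root of $\sum_jQ_jZ^j$ in the field $\Fq[X]/(E)$. This nonzero polynomial has at most $|\Omega|$ roots, and they can be found in polynomial time~\cite{Ber70}.
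\end{proof}

Let $F$ be any seminorm on $\R^{\{0,1\}^\ell}$ with $F(\bc)\le2\|\bc\|_\infty$. For $\by\in\R^U$, define
\[\mu_w(\by)=\frac1q\sum_{z\in\Gamma(w)}y_z,\qquad V_w(\by)=\frac1q\sum_{z\in\Gamma(w)}|y_z-\mu_w(\by)|,\qquad B(\by)=\frac{\|\by\|_1}{qR}+\frac{t\|\by\|_2}q.\]
Write $\mu(\by)=(\mu_w(\by))_w$ and $V(\by)=\max_wV_w(\by)$, and set
\[\|\by\|_{F,R}=F(\mu(\by))+V(\by)+B(\by).\]
This is a norm, and $\|\by\|_1/(qR)\le\|\by\|_{F,R}\le\|\by\|_1$. On sums of few codewords it is close to $F$.

\begin{lemma}\label{lem:few}
For $W\subseteq\{0,1\}^\ell$ and $\by=\sum_{w\in W}\be_w$, we have $\big|\|\by\|_{F,R}-F(\one_W)\big|\le2|W|/R$.
\end{lemma}
\begin{proof}
On each $\Gamma(w)$, the vector $\by$ is within $L_1$ distance $|W|\ell$ of the constant $\one_W(w)$. Hence $\|\mu(\by)-\one_W\|_\infty\le|W|\ell/q$ and $V(\by)\le2|W|\ell/q$. Also $B(\by)\le|W|(1/R+t/\sqrt q)$. The total error is at most $|W|(4\ell/q+1/R+t/\sqrt q)$, which is at most $2|W|/R$ by~\eqref{eq:params}.
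\end{proof}

The sketch first estimates the means $\mu_w$. It then subtracts the corresponding codewords and samples from what is left. All the sketches below are independent.

\begin{framed}
\noindent\textbf{Algorithm to estimate $\|\by\|_{F,R}$:}
\begin{enumerate}
\item Choose $2t-1$ distinct slices uniformly at random. Apply Theorem~\ref{thm:tools}(2) to the restriction of $\by$ to each of them.
\item For each $w$, let $c_w$ be the median of the $2t-1$ estimates at points of $\Gamma(w)$. Find the nonzero $c_w$ by applying Lemma~\ref{lem:list} to the points with nonzero estimates.
\item Let $\by'=\by-\sum_wc_w\be_w$. Sketches of $\by'$ are obtained from sketches of $\by$ by linearity. Compute $\widehat Y\in[\|\by'\|_1,2\|\by'\|_1]$, and draw $L'=t^2L$ samples from $\by'$ using Theorem~\ref{thm:tools}(3).
\item Let $C_w$ count the samples in $\Gamma(w)$, with multiplicity. List the $w$ for which $\Gamma(w)$ contains at least $t$ distinct samples. Let $\widehat V$ be the largest value of $\widehat YC_w/(qL')$ on this list, or $0$ if $\widehat Y=0$ or the list is empty.
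\item Compute $\widehat B\in[B(\by),2B(\by)]$, and output $F(\bc)+\widehat V+\widehat B$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:sketch}
Let $n\ge|U|$, and let $\by\in\mathbb{Z}^U$ have entries bounded by $\poly(n)$. The algorithm is a linear sketch of $R\cdot\poly(\ell,\log n)$ bits. Its output is $\Theta(\|\by\|_{F,R})$, with absolute constants, except with probability $2^{-\ell}+1/n$. It uses $\poly(n)$ time and one evaluation of $F$ on a vector with at most $L$ nonzero entries.
\end{lemma}
\begin{proof}
There are at most $L$ nonzero estimates in Step 1, and a nonzero median requires $t$ of them. By Lemma~\ref{lem:list}, Step 2 finds the support $W$ of $\bc$, and $|W|\le L$. The lemma also applies in Step 4, since $L'<q$. This gives the size and time bounds. The subroutines of Theorem~\ref{thm:tools} contribute at most $1/n$ to the failure probability. We may assume $\by\ne\zero$. We omit the argument $\by$ and write $\Delta=V+B$.

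\emph{The means.} Fix $w$. Call a slice good if its point $z\in\Gamma(w)$ has $|y_z-\mu_w|\le10V$, and the $L_1$ mass of $\by$ on the slice is at most $10RB$. By Markov's inequality, at least $4/5$ of the slices are good. On a good slice, the estimate at $z$ is within $10V+30B$ of $\mu_w$. By Hoeffding's inequality for sampling without replacement, most chosen slices are good except with probability $e^{-\Omega(t)}$. Since $t=\ell^2$, we can take a union bound over $w$ and obtain
\begin{equation}\label{eq:means}
\|\bc-\mu\|_\infty\le30\Delta,\qquad|F(\bc)-F(\mu)|\le60\Delta.
\end{equation}

\emph{The remainder.} For $w\in W$, at least $q-\ell L\ge q/2$ points of $\Gamma(w)$ lie in no other $\Gamma(w')$ with $w'\in W$. Sum the inequality $|\mu_w|\le|y_z|+|y_z-\mu_w|$ over these points and over $w\in W$. This gives
\[\sum_{w\in W}|\mu_w|\le2\|\by\|_1/q+2LV\le2L\Delta.\]
By~\eqref{eq:means}, $\|\bc\|_1\le32L\Delta$. Since $q\ge3200\,tL$, it follows that
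\begin{equation}\label{eq:resid}
\|\by'\|_1\le33qL\Delta,\qquad t\|\by'\|_\infty/q\le B+\Delta/100.
\end{equation}
Let $m_w=\frac1q\sum_{z\in\Gamma(w)}|y'_z|$. It differs from $\frac1q\sum_{z\in\Gamma(w)}|y_z-c_w|$ by at most $\ell\|\bc\|_1/q\le\Delta/100$. The latter average lies between $V_w/2$ and $V_w+30\Delta$. Thus, for every $w$,
\begin{equation}\label{eq:mass}
V_w/2-\Delta/100\le m_w\le32\Delta.
\end{equation}

\emph{The samples.} We claim that
\begin{equation}\label{eq:delta}
\Delta/100\le\widehat V+\widehat B\le258\Delta.
\end{equation}
If $\by'=\zero$, then $V\le\Delta/50$ by~\eqref{eq:mass}, and the claim follows. Otherwise, let $\theta=L'q\Delta/\|\by'\|_1$, so that $\theta\ge t^2/33$ by~\eqref{eq:resid}. The sketches in Step 3 are independent of $\bc$, and $\E[C_w]\le64\theta$ by~\eqref{eq:mass}. By Chernoff and union bounds, all $C_w$ are at most $128\theta$ except with probability $2^\ell e^{-\Omega(t^2)}$. Then $\widehat V\le256\Delta$, which proves the upper bound in~\eqref{eq:delta}.

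The lower bound is immediate if $B\ge\Delta/100$. Otherwise, choose $w$ with $V_w=V>0.99\Delta$. By~\eqref{eq:resid} and~\eqref{eq:mass}, the $L_1$ mass of $\by'$ on $\Gamma(w)$ is at least $0.4q\Delta$ even after any $t$ points are removed. Call a sample a success if it lies in $\Gamma(w)$, and either it is new or $t$ distinct points of $\Gamma(w)$ have already been seen. Given the earlier samples, each sample is a success with probability at least $\theta/(5L')$. Except with probability $e^{-\Omega(t^2)}$, there are at least $\theta/10\ge t$ successes. Then $w$ is listed in Step 4 and $\widehat V\ge\Delta/10$.

Finally, \eqref{eq:means} and~\eqref{eq:delta} give $F(\bc)+\widehat V+\widehat B=\Theta(F(\mu)+\Delta)=\Theta(\|\by\|_{F,R})$.
\end{proof}

\subsection{A Seminorm on a Forest of Keys}
Fix a height $H$ and a key length $\lambda$. A \emph{node} of height $j\in\{0,\ldots,H\}$ is a pair $u=(\mathsf{ad},k)$, consisting of an address $\mathsf{ad}\in\{0,1\}^{2\lambda(H-j)}$ and a key $k\in\{0,1\}^\lambda$. Nodes of height $0$ are leaves. For $j\ge1$, the child of $u$ with \emph{name} $\nu\in\{0,1\}^\lambda$ is
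\[\child(u,\nu)=\big(\mathsf{ad}\circ\Pub(k)\circ\nu,\ \Key(k,\nu)\big).\]
Since $\Pub$ is injective, each node has at most one parent. If $v=\child(u,\nu)$ is not a leaf, its \emph{marked child} is $\child(v,\Mark(k,\nu))$, where $k$ is the key of $u$. For a node $v$ with a grandparent, let $\sigma(v)=1$ if $v$ is the marked child of its parent, and $\sigma(v)=-1$ otherwise. We regard nodes as strings of length $\ell=(2H+2)\lambda$ by padding with $10\cdots0$.

Let $v_0$ be a leaf, and let $v_1,\ldots,v_e$ be all its ancestors, in order of height. Define coefficients $g_0,\ldots,g_e$ by
\begin{equation}\label{eq:signs}
g_0=1,\qquad g_1=-\tfrac12,\qquad g_{j+1}=\tfrac12\,\sigma(v_{j-1})\,g_j\quad(1\le j<e).
\end{equation}
For $\bc\in\R^{\{0,1\}^\ell}$, set
\[F(\bc)=\max_{\text{leaves }v_0}\Big|\sum_{j=0}^eg_jc_{v_j}\Big|.\]
Since $|g_j|=2^{-j}$, this is a seminorm with $F(\bc)\le2\|\bc\|_\infty$. A \emph{chain} is a sequence of nodes, each a child of the previous one.

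\begin{lemma}\label{lem:forest}
Let $W=\{u_h,\ldots,u_0\}$ be a chain from height $h\ge2$ down to a leaf.
\begin{enumerate}
\item If $u_0$ is unmarked, then $F(\one_W)\ge1/2$.
\item If $u_0,\ldots,u_{h-2}$ are all marked, then $F(\one_W)\le2^{-h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, use the leaf $v_0=u_0$. Then $g_0+g_1+g_2=1-\frac12+\frac14$, and the remaining coefficients have total magnitude less than $\frac14$.

For the second item, consider any leaf $v_0$. If no $v_j$ lies in $W$, its sum is zero. Otherwise, let $j$ be least with $v_j=u_j$. Parents are unique, so $v_i=u_i$ for $j\le i\le h$, and the sum is $g_j+\cdots+g_h$. If $j=h$, this has magnitude $2^{-h}$.

If $j<h$, we claim that $g_{j+1}=-g_j/2$. For $j=0$ this is the definition. For $j\ge1$, the node $v_{j-1}$ is a child of $u_j$ other than the marked child $u_{j-1}$, so $\sigma(v_{j-1})=-1$. Next, for $j<i<h$ the node $v_{i-1}=u_{i-1}$ is marked, so $g_{i+1}=g_i/2$. Hence
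\[g_j+\cdots+g_h=g_j\big(1-\tfrac12-\cdots-2^{-(h-j)}\big)=\pm2^{-h}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:eval}
Given the list of nonzero entries of an integer vector $\bc$, the value $F(\bc)$ can be computed in time polynomial in the bit length of the list.
\end{lemma}
\begin{proof}
We can test whether a node $u$ is an ancestor of a node $v$ by descending from $u$ along the names in the address of $v$. When the test succeeds, it also produces all the intermediate nodes.

Group the leaves $v_0$ by the lowest node $v_j$ among $v_0,\ldots,v_e$ that lies in the support of $\bc$. Leaves with no such node contribute zero. For a given $v_j$, find its highest ancestor $v_i$ in the support. If there is none, the sum has magnitude $2^{-j}|c_{v_j}|$. Otherwise, descending from $v_i$ gives the keys of $v_i,\ldots,v_j$, and hence the signs $\sigma(v_j),\ldots,\sigma(v_{i-2})$. By~\eqref{eq:signs}, these determine the magnitude of the sum, except for its dependence on $\sigma(v_{j-1})$ when $j\ge1$.

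For $j\ge1$, a leaf belongs to the group of $v_j$ exactly when it descends from $v_j$ along a path that avoids the support strictly below $v_j$. We decide whether such a path exists, and whether it can begin at the marked child or at an unmarked child, as follows. List the descendants of $v_j$ in the support, together with the paths to them. These form a tree of polynomial size, and any child outside this tree starts a path that avoids the support. One bottom-up pass over the tree therefore answers the question. Thus $F(\bc)$ is the maximum of at most two computable numbers for each node in the support.
\end{proof}

\subsection{The Hard Norm}
Given $n$ and $K$ as in Theorem~\ref{thm:main}, let $\lambda$ be the least even integer that is at least $(\log n)^{(\beta+1)/\gamma}$. Set
\[H=\lceil\log K\rceil+6,\qquad\ell=(2H+2)\lambda,\qquad R=2(H+1)2^H.\]
Let $q=2^d$ be the least power of two exceeding $(2\ell^2R)^3$. Then $d=O(\log K+\log\log n)$, so~\eqref{eq:params} holds. If $c$ is small enough, then also $|U|=2^{d(d+1)}\le\sqrt n$.

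Split $\bx\in\R^n$ into blocks $\bx_1,\bx_2,\ldots\in\R^U$, padding the last block with zeros, and define
\[\|\bx\|_\calX=\sum_i\|\bx_i\|_{F,R}.\]
The \emph{vector of a chain} $W$ is $\sum_{u\in W}\be_u$. A chain has at most $H+1$ nodes, so the error in Lemma~\ref{lem:few} is at most $2^{-H}$. Combining this with Lemma~\ref{lem:forest} gives the following.

\begin{corollary}\label{cor:chains}
The vector of any chain has norm at most $3$. For a chain $u_h,\ldots,u_0$ with $2\le h\le H$, the norm is at least $1/4$ if $u_0$ is unmarked, and at most $2\cdot2^{-h}$ if $u_0,\ldots,u_{h-2}$ are marked.
\end{corollary}

\begin{lemma}\label{lem:upper}
For every $D\in[1,K]$, the norm $\|\cdot\|_\calX$ has a polynomial-time $O(D)$-approximate linear sketch of $\frac KD\polylog(n)$ bits.
\end{lemma}
\begin{proof}
Let $R'=\lceil R/D\rceil$, and keep the same $\ell$ and $q$. Then~\eqref{eq:params} holds for $R'$, and
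\[\|\by\|_{F,R}\le\|\by\|_{F,R'}\le D\|\by\|_{F,R}.\]
Apply Lemma~\ref{lem:sum} to the blocks of $\bx$. Then apply Lemma~\ref{lem:sketch}, with parameter $R'$, to each of the $O(\log n)$ resulting vectors. With probability at least $0.9-o(1)$, the largest estimate is $\Theta(\sum_i\|\bx_i\|_{F,R'})$, and we rescale it by a constant. The size is $R'\polylog(n)=\frac KD\polylog(n)$. The running time is polynomial by Lemma~\ref{lem:eval}.
\end{proof}

\section{Adaptive Attack on Efficient Algorithms}
In this section we prove the second part of Theorem~\ref{thm:main}. Fix $\alpha\in[2,K]$ and let $h=\lceil\log\alpha\rceil+6$, so that $7\le h\le H$. Fix an efficient algorithm with space at most $n^{1/(36h)}$, and let $S$ be its space rounded up to a power of two. Set
\[\delta=2^{-3h},\qquad N=2^{9h}S,\qquad T=N^7,\qquad\text{so that}\qquad\sqrt{S/(\delta N)}=\delta.\]
If $c$ is small enough, then $36h(9h+1)\le\log n$, and hence $N\le n^{1/(18h)}$.

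\subsection{Subroutines for the Attack}
The attack uses the first $N$ blocks, which we call \emph{users}. Each user holds the vector of a chain. To \emph{push} a node $u$ is to append it to the chain and add $\be_u$ to the block, using exactly $q$ unit updates. To \emph{pop} it is to undo this. A \emph{random child} is a child of the user's last node whose name is drawn uniformly and independently.

In both procedures below, the users in $A$ have chains that end at height $j$. The set $A$ is passed by value, and scores are local to each call.

\begin{framed}
\noindent\textbf{Procedure $\Trace(j,A)$, for $j\ge2$:}
\begin{enumerate}
\item \emph{Drop} each user from $A$ independently with probability $\delta$.
\item Set all scores to $0$. Draw $\tau$ uniformly from $\{0,\ldots,T-1\}$, and run $\tau$ rounds of the following.
\begin{enumerate}
\item Draw a pivot $i\in[N]$ and a bit $\xi$ uniformly. Let $\bb=1^{i-1}\circ\xi\circ0^{N-i}$.
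\item Push a random child for each user in $A$. Let $o=\Test(j-1,A,\bb)$. Then pop all nodes that remain from this round.
\item If $i\in A$, add $(1-2\xi)o$ to the score of $i$. If the score reaches $N^4$, \emph{accuse} $i$ and remove it from $A$.
\end{enumerate}
\item Return $A$.
\end{enumerate}
\noindent\textbf{Procedure $\Test(j,A,\bb)$, for $j\ge1$ and $\bb\in\{0,1\}^N$:}
\begin{enumerate}
\item If $j\ge2$, set $A\gets\Trace(j,A)$.
\item For each $i\in A$, push the marked child of its last node if $b_i=1$, and a random child otherwise.
\item If $j\ge2$, return $\Test(j-1,A,\one)$. If $j=1$, return $1$ when $|A|\ge(1-2^{-h})N$ and the algorithm's current output is at least $N/8$, and return $0$ otherwise.
\end{enumerate}
\noindent\textbf{Adversary $\Adv_r$, for $r\in[h]$:}
\begin{enumerate}
\item For each user, push a node of height $h$ with all-zero address and an independent uniform key. Let $A=[N]$.
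\item For $j=h,h-1,\ldots,r+1$: set $A\gets\Trace(j,A)$, then push a random child for each user in $A$.
\item Return $\Test(r,A,\zero)$.
\end{enumerate}
\end{framed}

Marked children are requested only for nodes of height below $h$, so the adversary knows the key needed to compute them. Coordinates never become negative.

If $\Test(j,\cdot,\cdot)$ makes at most $P_j$ pushes per user, then we may take $P_1=1$ and $P_j=T(1+P_{j-1})\le2TP_{j-1}$. Each adversary therefore sends at most
\[2qN(2T)^h\le qN^{9h}\le n\]
updates. Let $p_r$ be the probability that $\Adv_r$ returns $1$.

\subsection{Analysis of the Attack}
We first show that consecutive adversaries obtain almost the same result. This step uses neither the space bound nor the time bound of the algorithm.

\begin{lemma}\label{lem:hybrid}
For $2\le r\le h$, we have $p_{r-1}-p_r\le2/N$.
\end{lemma}
\begin{proof}
The two adversaries behave identically through their last call to $\Trace(r,\cdot)$, after which both push random children. Then $\Adv_{r-1}$ returns $\Test(r-1,A,\zero)$, while $\Adv_r$ returns $\Test(r-1,A,\one)$.

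Imagine running this call to $\Trace$ for all $T$ rounds. Given the execution through round $\tau$, let $\varphi_\tau(\bb)$ be the probability that pushing random children and calling $\Test(r-1,A,\bb)$ returns $1$. Then
\[p_{r-1}-p_r=\frac1T\sum_{\tau=0}^{T-1}\E[\varphi_\tau(\zero)-\varphi_\tau(\one)].\]
Let $\bb^{(i)}=1^i\circ0^{N-i}$. The conditional expected increase in the total score during round $\tau+1$ is
\[\frac1{2N}\sum_{i\in A}\big(\varphi_\tau(\bb^{(i-1)})-\varphi_\tau(\bb^{(i)})\big)=\frac{\varphi_\tau(\zero)-\varphi_\tau(\one)}{2N}.\]
The sum telescopes because $\varphi_\tau$ does not depend on $b_i$ for $i\notin A$. No score exceeds $N^4$, so the total score is always at most $N^5$. Thus $p_{r-1}-p_r\le2N^6/T=2/N$.
\end{proof}

Next we bound the number of removed users. We need this only for $\Adv_1$, because the condition on $|A|$ is part of the bit that Lemma~\ref{lem:hybrid} carries over to the other adversaries.

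\begin{lemma}[Few users are removed]\label{lem:sound}
In $\Adv_1$, the set $A$ passed to the final call $\Test(1,A,\zero)$ satisfies $\E[N-|A|]\le4h\delta N$.
\end{lemma}
\begin{proof}
Call the pushes and the calls to $\Trace$ that $\Adv_1$ makes directly in its Steps 1 and 2 \emph{outer}. Only outer calls affect the final set $A$, and outer nodes are never popped. The expected number of users dropped by outer calls is at most $h\delta N$. It remains to bound the number they accuse.

Each outer node is determined by the earlier chain and a uniform $\lambda$-bit \emph{seed}. The seed is its key at height $h$, and its name at lower heights. For $i\in[N]$ and $r\in[h]$, define an experiment $\mathcal E(i,r)$ by changing $\Adv_1$ as follows. In each outer call $\Trace(j,\cdot)$ with $j\le r$, if $i\in A$ after Step 1, the adversary redraws the seed of the last node of user $i$. It sends no updates for this change, and it computes all later descendants from the redrawn node. Thus $\mathcal E(i,1)$ is the original experiment. Let $a(i,r)$ be the probability that an outer call accuses $i$ in $\mathcal E(i,r)$.

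\emph{Redrawing seeds.} We claim that for $2\le r\le h$,
\begin{equation}\label{eq:redraw}
\frac1N\sum_{i\in[N]}|a(i,r-1)-a(i,r)|\le\delta.
\end{equation}
All experiments in this sum agree with $\Adv_1$ through Step 1 of the outer call $\Trace(r,\cdot)$. Condition on the read-only random string and on the execution before the outer nodes of height $r$ are drawn. Let $A_0$ be the set of users that receive these nodes. Their seeds $(\zeta_i)_{i\in A_0}$ are independent and uniform. Let $M$ be the algorithm's state after the pushes, and let $J\subseteq A_0$ be the set that survives Step 1. The set $J$ is independent of $(\zeta,M)$.

The adversary ignores the outputs produced during these pushes, and it never touches a user outside $J$ again. So the rest of $\mathcal E(i,r-1)$ is a randomized function of $(M,J,\zeta_J)$. The rest of $\mathcal E(i,r)$ is the same function, applied after redrawing $\zeta_i$ if $i\in J$.

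For a fixed set $Q\subseteq A_0\setminus\{i\}$, write $I_i(Q)=I(\zeta_i;M\mid\zeta_Q)=I(\zeta_i;M,\zeta_Q)$. Given $J$, Pinsker's inequality shows that redrawing $\zeta_i$ changes the law of $(M,\zeta_J)$ by at most $\sqrt{I_i(J\setminus\{i\})}$ in total variation. By independence of the seeds and the chain rule, every fixed $J$ satisfies
\[\sum_{i\in A_0\setminus J}I_i(J)\le I(\zeta_{A_0\setminus J};M\mid\zeta_J)\le S.\]
The event $i\notin J$ has probability $\delta$ and is independent of $J\setminus\{i\}$. Taking expectations therefore gives
\[\sum_{i\in A_0}\E[I_i(J\setminus\{i\})]\le S/\delta.\]
By concavity of the square root, the left side of~\eqref{eq:redraw} is at most $\sqrt{S/(\delta N)}=\delta$.

\emph{Replacing the pseudorandom functions.} Fix $i$ and consider $\mathcal E(i,h)$. Draw the replacement seeds in advance. They define a chain $u'_h,\ldots,u'_2$ with keys $k_h,\ldots,k_2$. These nodes are not pushed, so the experiment uses $k_j$ only through $\Pub(k_j)$ and evaluations of $\Phi(k_j,\cdot)$. Each such evaluation is at the name of a child of $u'_j$. The experiment creates at most $n$ children of $u'_j$, and all are random children.

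For $j=h,h-1,\ldots,2$ in turn, make the following change. Whenever the experiment creates a child of $u'_j$, use an independent uniform $2\lambda$-bit string in place of the value of $\Phi(k_j,\cdot)$ at its name. When we reach height $j$, the key $k_j$ is an independent uniform string. This holds by definition for $j=h$, and by the previous change for $j<h$.

The whole experiment, including the check for an accusation of $i$, is computed by a randomized circuit of size $\poly(n)\cdot2^{\log^\beta n}\le2^{\lambda^\gamma}$. By Theorem~\ref{thm:prf}, replacing $\Phi(k_j,\cdot)$ by a random function changes the accusation probability by at most $2^{-\lambda^\gamma}$. The values of this function are independent unless two names coincide, which has probability at most $n^22^{-\lambda}$. Each of the $h-1$ changes therefore costs at most $2^{-\lambda^\gamma}+n^22^{-\lambda}\le\delta$.

\emph{Bounding the score.} In the resulting experiment, consider a round of the outer call $\Trace(j,\cdot)$ with pivot $i\in A$. Let $v$ be the child of $u'_j$ pushed in this round. The bit $\xi$ can affect $o$ only in Step 2 of $\Test(j-1,A,\bb)$. There it chooses between a new uniform name and the name of the marked child of $v$. The latter is now also uniform, and it is used nowhere else. Hence $o$ is independent of $\xi$, given the pivot and the earlier rounds.

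The score of $i$ is therefore a martingale with at most $T$ increments, each of magnitude at most $1$. By Doob's maximal inequality, it reaches $N^4$ with probability at most $T/N^8=1/N\le\delta$. Summing over the heights and adding the cost of the changes gives $a(i,h)\le2h\delta$. By~\eqref{eq:redraw}, $\frac1N\sum_ia(i,1)\le3h\delta$. Adding the dropped users proves the lemma.
\end{proof}

We now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part is Lemma~\ref{lem:upper}. For the second part, suppose that the algorithm fixed above is a robust $\alpha$-approximation.

Consider the end of $\Adv_1$. By Lemma~\ref{lem:sound} and Markov's inequality, $|A|\ge(1-2^{-h})N$ except with probability $4h\cdot4^{-h}\le0.01$. The final leaves are random children, so all are unmarked except with probability $N2^{-\lambda}\le0.01$. When both events hold, Corollary~\ref{cor:chains} gives $\|\bx\|_\calX\ge|A|/4\ge N/8$. A correct output then makes $\Adv_1$ return $1$. Thus $p_1\ge2/3-0.02$, and Lemma~\ref{lem:hybrid} gives
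\[p_h\ge p_1-2h/N>1/2.\]

Now suppose that $\Adv_h$ returns $1$. Then the last output is at least $N/8$. Moreover, all but at most $2^{-h}N$ users hold chains $u_h,\ldots,u_0$ in which $u_0,\ldots,u_{h-2}$ are marked. By Corollary~\ref{cor:chains} and $2^h\ge64\alpha$,
\[\alpha\|\bx\|_\calX\le\alpha\big(2\cdot2^{-h}N+3\cdot2^{-h}N\big)\le\frac{5N}{64}<\frac N8.\]
The last output is therefore incorrect. Hence $p_h\le1/3$, a contradiction.

It follows that every efficient robust $\alpha$-approximation uses more than $n^{1/(36h)}$ bits. Since $h\le8\log\alpha$, this is at least $n^{c/\log\alpha}$ for $c\le1/288$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $C\ge1$ so that the sketch of Theorem~\ref{thm:main} with $D=1$ has at most $s=K\log^Cn$ bits. Take $K=(\log n)^{C/\eta}$. Then $s=K^{1+\eta}$, so $s^{1-\eta}\le K$. Both items follow from the second part of the theorem.
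\end{proof}

\section{Application to Embeddings into $L_p$}
In this section we prove Theorem~\ref{thm:embed}. We apply the construction of Section~\ref{sec:code} to a seminorm defined by a random matching. There are so many more codewords than coordinates that, on average, no Fourier character distinguishes matched pairs of codewords from arbitrary pairs.

We use two classical facts. First, suppose a function of a uniformly random permutation of $\Lambda$ elements changes by at most $b$ under any transposition. Then it deviates from its mean by more than $u$ with probability at most $2\exp(-\Omega(u^2/(\Lambda b^2)))$~\cite{Mau79}. Second, for $0<p\le2$, the function $f\mapsto\exp(-\|f\|_p^p)$ is positive definite on $L_p$~\cite{Sch38}.

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $\ell=\lceil40\log^2R\rceil$, and let $q=2^d$ be the least power of two exceeding $(2\ell^2R)^3$. For large $R$ we have $d\le4\log R$. So~\eqref{eq:params} holds, and $\Lambda:=2^{\ell-1}\ge|U|^2$. For a permutation $\pi$ of $\{0,1\}^{\ell-1}$, define
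\[F(\bc)=\max_w|c_{0\circ w}-c_{1\circ\pi(w)}|.\]
By Lemma~\ref{lem:sketch} with $n=|U|$, the norm $\|\cdot\|_{F,R}$ has an $O(1)$-approximate linear sketch of $R\polylog(R)$ bits. Let $\by_{w,w'}=\be_{0\circ w}+\be_{1\circ w'}$. By Lemma~\ref{lem:few}, this vector has norm at most $4/R$ if $w'=\pi(w)$, and at least $1/2$ otherwise.

We claim that $\pi$ can be chosen so that, for uniform and independent $w,w'$,
\begin{equation}\label{eq:chars}
\Big|\E_w\cos\langle\boldsymbol\theta,\by_{w,\pi(w)}\rangle-\E_{w,w'}\cos\langle\boldsymbol\theta,\by_{w,w'}\rangle\Big|\le\frac1{10}\qquad\text{for all }\boldsymbol\theta\in\R^U.
\end{equation}
For fixed $\boldsymbol\theta$ and random $\pi$, the second average is the mean of the first. A transposition changes the first by at most $4/\Lambda$. So they differ by more than $1/20$ with probability $e^{-\Omega(\Lambda)}$. The vectors $\by_{w,w'}$ are integral and have $L_1$ norm $2q$. It therefore suffices to have the bound $1/20$ on a grid of spacing $1/(80q)$ in $[0,2\pi]^U$, where $2\pi$ is the period of the cosine. This grid has $e^{O(|U|\log q)}=e^{o(\Lambda)}$ points, and a union bound proves the claim.

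Let $\Psi$ be a linear map into $L_p$ with $\|\by\|_{F,R}\le\|\Psi\by\|_p\le\kappa\|\by\|_{F,R}$ for all $\by$. The function $\psi(\by)=\exp(-2\|2\Psi\by\|_p^p)$ is continuous and positive definite, with $\psi(\zero)=1$. By Bochner's theorem it is an average of functions $\cos\langle\boldsymbol\theta,\by\rangle$. Hence~\eqref{eq:chars} gives
\[\E_w\,\psi(\by_{w,\pi(w)})\le\E_{w,w'}\,\psi(\by_{w,w'})+\frac1{10}\le e^{-2}+\frac1\Lambda+\frac1{10}<e^{-1}.\]
Some matched pair $\by=\by_{w,\pi(w)}$ therefore has $2\|2\Psi\by\|_p^p\ge1$. Since $\|\Psi\by\|_p\le4\kappa/R$, we conclude that $\kappa\ge2^{-1/p}R/8$.
\end{proof}

\end{document}
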